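# The Moment Order of Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to a constant factor, the order of the moments needed to identify a stochastic block model. The moments of a random graph are its motif densities, and the order of a moment is the number of edges in the motif. We prove that motifs with at most $88q^2$ edges identify every model with $q$ blocks among all graphons, with no assumption on rank, degrees or block sizes. Some models require $q^2/4-4$ edges. Earlier results on block models placed the worst-case order between $\Omega(q)$ and $O(q^4)$. The proof converts motif densities into correlations over the symmetric group, and then isolates the parameters through two amortized refinement procedures. As a consequence, when each edge is observed with probability $\varepsilon$, the hardest pairs of $q$-block models take $\varepsilon^{-\Theta(q^2)}$ sample graphs to distinguish.

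## 1. Introduction

The stochastic block model is a basic latent-variable model for networks. Each node belongs to one of $q$ hidden blocks, and two nodes are linked with a probability that depends only on their blocks. The method of moments estimates the parameters from counts of small subgraphs, or *motifs*, without recovering the hidden labels (Bickel et al., 2011).

The count of a motif with $k$ edges is a polynomial of degree $k$ in the adjacency matrix, so its expectation is a moment of *order* $k$. In many latent-variable models, the lowest order that identifies the parameters controls the sample complexity when the signal is weak (Bandeira et al., 2020; Balanov et al., 2026). For a distribution with $q$ atoms on the line, this order is classically $2q-1$.

For block models, the known bounds are far apart. Lovász and Sós (2008) proved that finitely many motifs suffice, and Lovász (2012, Theorem 5.33) gave a polynomial bound on their size. Grzesik, Král' and Pikhurko (2024) reduced it to $4q^2-q$ vertices, which gives order $O(q^4)$. Their examples show that the order is at least linear. Smaller motifs suffice for generic parameters (Allman et al., 2011), under a linear independence condition (Bickel et al., 2011), or when the blocks have distinct degrees (Grzesik et al., 2024). Dharmawan and Chin (2026) find a linear threshold in a degree-corrected family of rank two.

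We therefore study the following questions:

> *What order of moments identifies every block model with $q$ blocks, including models with low rank, equal degrees or large symmetry groups?*
>
> *What does this order imply for learning from sparsely observed graphs?*

Our answer has three parts:

1. *A quadratic upper bound.* Motifs with at most $88q^2$ edges identify every $q$-block model among all graphons (Theorem 5.1).
2. *A matching lower bound.* Some pairs of distinct $q$-block models agree on all motifs with fewer than $q^2/4-4$ edges (Theorem 5.2).
3. *Statistical consequences.* We determine the order of the worst-case sample complexity exponent under edge subsampling. We also show that identifying motifs can be counted consistently in a single sparse graph (Section 6).

Throughout, the size of a motif is its number of edges. Our motifs have $O(q^2)$ vertices, and we do not address the separate problem of minimizing that number.

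## 2. Background

**Notation.** We write $[q]=\{1,\dots,q\}$, and $\mathbb S_q$ for the symmetric group. For a matrix $B$ and $\sigma\in\mathbb S_q$, set $B^\sigma_{ij}=B_{\sigma(i),\sigma(j)}$. For a subgroup $H\le\mathbb S_q$, the orbit of $x\in[q]$ is $Hx$ and its stabilizer is $H_x$. Logarithms are in base $2$, and $q\ge2$.

### 2.1 Block models and motif densities

A *graphon* is a symmetric measurable function $U:[0,1]^2\to[0,1]$. The random graph $\mathbb G(n,U)$ is obtained by drawing independent uniform points $x_1,\dots,x_n$ and joining each pair $i,j$ independently with probability $U(x_i,x_j)$. A *motif* is a finite simple graph $F$, and its *density* is

$$
t(F,U)=\int\prod_{ij\in E(F)}U(x_i,x_j)\prod_{i\in V(F)}dx_i .
$$

A *$q$-block model* is a pair $(\pi,A)$. Here $\pi\in\mathbb R^q$ is a positive probability vector, and $A\in[0,1]^{q\times q}$ is symmetric with pairwise distinct rows. The condition on the rows only says that identical blocks have been merged.

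A graphon $U$ *represents* $(\pi,A)$ if $[0,1]$ has a partition into sets $P_i$ of measure $\pi_i$ such that $U=A_{ij}$ almost everywhere on $P_i\times P_j$. The densities of a model are those of any graphon that represents it.

**Definition 2.1 (Moment order).** The moment order $m(q)$ is the least $m$ with the following property. Whenever a graphon has the same densities as a $q$-block model on all motifs with at most $m$ edges, it represents that model.

### 2.2 Correlations over $\mathbb S_q$

The parameters can only be determined up to a relabeling of the blocks. For a matrix $B$ and a polynomial $P$, the sum

$$
\sum_{\sigma\in\mathbb S_q}P(B^\sigma,\ \pi\circ\sigma) \tag{1}
$$

does not depend on the labeling. When $P$ is a monomial, (1) is, up to normalization, an entry of the multi-orbit $k$-correlation of Bellante, Plávala and Luongo (2025). Their construction extends that of Kondor and Borgwardt (2008). The orbits here are the off-diagonal entries, the diagonal entries and the block sizes. We use these joint correlations because a single permutation must align all three.

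The sums (1) are not motif densities. They contain repeated edges and loops, which a simple graph does not have. They also contain powers of individual block sizes, which are not observed directly.

### 2.3 Isolating polynomials

A polynomial *isolates* a point of a finite set $Z$ if it is nonzero at that point and zero on the rest of $Z$. We build such polynomials as products. The points of $Z$ at which the current product is nonzero are the *survivors*.

Suppose that a coordinate $z_e$ takes $v$ values on the survivors, and let $w$ be one of them. To *pin* $z_e$ to $w$ is to multiply by $\prod_{w'\ne w}(z_e-w')$, where $w'$ runs over the other values. This adds $v-1$ to the degree and keeps exactly the survivors with $z_e=w$.

Pinning to a rare value is the halving argument used for witness sets (Kushilevitz et al., 1996). Applied directly to the relabelings of a matrix, it gives a cubic degree bound. Our sharper accounting relies on the elementary inequality

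$$
t\log(a/t)\le \frac{\log e}{e}\,a<0.54\,a\qquad(a,t>0). \tag{2}
$$

## 3. From simple motifs to correlations

We follow the broad plan of Grzesik et al. (2024): force $q$ distinguished vertices into different blocks, identify the connectivity, and then identify the block sizes. To simulate repeated edges we subdivide them, as in Borgs, Chayes and Lovász (2010).

Fix an even integer $\ell\ge4$.

**Definition 3.1 (Threaded motif).** A threaded motif is obtained from a multigraph, with loops allowed, by replacing every edge with a path of length $\ell-1$ or $\ell$ whose interior vertices are new. These paths are its *threads*.

A threaded motif is simple, because every thread has length at least $3$. In this section we fix a $q$-block model $(\pi,A)$ and a graphon $U$, and we assume the following.

> **(H)** The graphon $U$ and the model $(\pi,A)$ have equal densities on all threaded motifs with at most $22q^2$ threads.

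### 3.1 A distance between blocks

Let $T$ be the integral operator of $U$ on $L^2[0,1]$, and let $U_x=U(x,\cdot)$. A path of length $r\ge2$ between $x$ and $y$ contributes the factor

$$
U^{(r)}(x,y)=\langle U_x,T^{r-2}U_y\rangle
$$

to a density. A cycle of length $r\ge3$ through $x$ contributes $U^{(r)}(x,x)$. Define

$$
d_U(x,y)=U^{(\ell)}(x,x)+U^{(\ell)}(y,y)-2U^{(\ell)}(x,y)
=\big\|T^{\ell/2-1}(U_x-U_y)\big\|^2 . \tag{3}
$$

Each factor $d_U$ costs one thread.

For the block model, the path kernels are the matrices $A^{(r)}=A(\Pi A)^{r-1}$, where $\Pi=\operatorname{diag}(\pi)$. We write $d(i,j)$ for the corresponding quantity (3).

**Lemma 3.2 (Block structure).** *In every $q$-block model, $d(i,j)>0$ for $i\neq j$. Under (H), the graphon $U$ represents some $q$-block model $(\pi',A')$.*

*Proof.* If $\varphi\in\ker T$, then $\langle U_x,\varphi\rangle=T\varphi(x)=0$ for almost every $x$. Applying this to a countable orthonormal basis of $\ker T$ shows that $U_x\perp\ker T$ on a set of full measure. The operator $T$ preserves $(\ker T)^\perp$ and is injective there. Hence, on that set, $d_U(x,y)=0$ if and only if $U_x=U_y$. This argument applies to every graphon, so it proves the first claim.

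Now consider

$$
I_r=\int\prod_{1\le i<j\le r}d_U(x_i,x_j)\,dx_1\cdots dx_r .
$$

It is positive exactly when the law of $U_x$ in $L^2$ has at least $r$ support points. It is also a fixed linear combination of densities of threaded motifs with $\binom r2$ threads. By (H), $I_q>0$ and $I_{q+1}=0$.

Thus $U_x$ takes exactly $q$ distinct values, up to a null set, on sets $P_1,\dots,P_q$ of positive measure. By symmetry, $U$ is almost everywhere constant on each $P_i\times P_j$. ∎

From here on, primes denote quantities computed from $(\pi',A')$.

### 3.2 Accessible correlations

We combine the two path lengths into one matrix for each model:

$$
B=A^{(\ell)}+\tau A^{(\ell-1)},\qquad B'=A'^{(\ell)}+\tau A'^{(\ell-1)} .
$$

All but finitely many real $\tau$ have the following property, and we fix one that does.

> **(G)** If two entries of $B$ or $B'$ are equal, possibly one from each matrix, then their length-$\ell$ parts are equal and their length-$(\ell-1)$ parts are equal.

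Block sizes enter through *stars*. For a multiset $J$ of elements of $[q]$ and a map $\sigma:[q]\to[q]$, let

$$
s_J(\sigma)=\sum_{c\in[q]}\pi_c\prod_{i\in J}d(\sigma(i),c).
$$

We consider polynomials in variables $z_{ij}$ and $s_J$. We give $z_{ij}$ weight $1$ and $s_J$ weight $|J|$.

**Lemma 3.3 (Transfer).** *Under (H), every polynomial $P$ of weighted degree at most $21q^2$ satisfies*

$$
\sum_{\sigma\in\mathbb S_q}P\big(B^\sigma,s(\sigma)\big)=\sum_{\sigma\in\mathbb S_q}P\big(B'^\sigma,s'(\sigma)\big). \tag{4}
$$

*Proof.* Consider the following sum over all maps $\sigma:[q]\to[q]$:

$$
\sum_{\sigma}\ \prod_i\pi_{\sigma(i)}\ \prod_{i<j}d(\sigma(i),\sigma(j))\ \ P\big(B^\sigma,s(\sigma)\big). \tag{5}
$$

Expand it, starting from $q$ vertices indexed by $[q]$. Each factor $d$ or $z_{ij}$ adds one thread. Each factor $s_J$ adds a new vertex and $|J|$ threads. So (5) is a linear combination of densities of threaded motifs with at most $\binom q2+21q^2\le22q^2$ threads. The coefficients depend only on $P$ and $\tau$. By (H), the sum has the same value in both models.

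Maps that are not injective contribute zero. For permutations, the factor in front of $P$ is the constant

$$
\kappa=\prod_i\pi_i\prod_{i<j}d(i,j)>0.
$$

Taking $P=1$ gives $\kappa=\kappa'$, and (4) follows. ∎

## 4. Isolating the parameters

By Lemma 3.3, it suffices to construct isolating polynomials of quadratic weighted degree. We need one for the connectivity and one for the block sizes.

### 4.1 Connectivity

Hordan et al. (2026) show that invariants of degree $O(Dn^2)$ separate clouds of $n$ points in $\mathbb R^D$. They transfer this to weighted graphs by taking $D=n$. The resulting cubic bound is too large for our purpose, so we prove the following lemma.

**Lemma 4.1 (Isolating a matrix).** *Let $B,B'$ be real symmetric $q\times q$ matrices, and let*

$$
Z=\{B^\sigma:\sigma\in\mathbb S_q\}\cup\{B'^\sigma:\sigma\in\mathbb S_q\}.
$$

*Some point of $Z$ is isolated by a polynomial of degree at most $16q^2$.*

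The proof is in Appendix A.

**Intuition.** Repeated values are the main obstacle. Pinning a coordinate to a repeated value does not reveal which block produced it, and this ambiguity can make later pins expensive.

We track the ambiguity with a potential $V\log\mu$. Here $\mu$ is the number of orbits, under a shrinking subgroup, that still contain survivors. The number $V$ bounds the cost of any pin. We start each round at a most expensive coordinate, so ambiguity created in that round can later be removed at a price of at most $V$ per bit. Inequality (2) then bounds the present and future costs together.

### 4.2 Block sizes

When $A$ has low rank, reading one block size can require a star with many threads. For $x\in[q]$, let $\lambda(x)$ be the least degree of a polynomial in the functions $d(1,\cdot),\dots,d(q,\cdot)$ that equals the indicator of $x$ on $[q]$. The product $\prod_{i\ne x}d(i,\cdot)$ shows that $1\le\lambda(x)\le q-1$.

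Each use of a block size may therefore cost $q-1$ threads. Moreover, isolating a vector among its permutations may require quadratic degree. These two costs would give a cubic bound if they occurred together. The next lemma rules this out: fixing an expensive block splits many orbits.

**Lemma 4.2 (Cost and symmetry).** *Let $H\le\mathbb S_q$ preserve $d$, and suppose that $|Hx|\ge2$. Let $\Delta$ be the number of $H_x$-orbits on $[q]$ minus the number of $H$-orbits. Then $\lambda(x)\le2\Delta$.*

*Proof.* Choose $h\in H$ with $y=h(x)\ne x$, and set $f=d(y,\cdot)-d(x,\cdot)$. Then $f(x)>0$.

Suppose that an $H$-orbit $O$ is also a single $H_x$-orbit. The function $d(x,\cdot)$ is constant on $O$. For $c\in O$ we have $d(y,c)=d(x,h^{-1}(c))$, which is the same constant. So $f$ vanishes on $O$.

Every other $H$-orbit splits into some number $r\ge2$ of $H_x$-orbits, and contributes $r-1\ge r/2$ to $\Delta$. There are therefore at most $2\Delta$ such pieces, and $\{x\}$ is one of them. On each remaining piece $O'$, the function $d(x,\cdot)$ is a constant $a_{O'}>0$. The polynomial

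$$
f\cdot\prod_{O'}\big(d(x,\cdot)-a_{O'}\big)
$$

has degree at most $2\Delta$ and is nonzero only at $x$. ∎

**Lemma 4.3 (Isolating the block sizes).** *Let $G\le\mathbb S_q$ preserve $d$. For $\pi,\pi'\in\mathbb R^q$, let*

$$
Z=\{\pi\circ\sigma:\sigma\in G\}\cup\{\pi'\circ\sigma:\sigma\in G\}.
$$

*Give the coordinate $u_x$ weight $\lambda(x)$. Some point of $Z$ is isolated by a polynomial of weighted degree at most $5q^2$.*

*Proof.* We maintain a nonempty set $S\subseteq Z$ of survivors and a subgroup $H\le G$. Initially $S=Z$ and $H=G$.

Let $\mu$ be the number of orbits $\{u\circ h:h\in H\}$ that meet $S$. Let $v(x)$ be the number of values of $u_x$ on $S$. Define

$$
V=\max\{\lambda(x)v(x):v(x)\ge2\},\qquad \Phi=V\log\mu,
$$

with $V=0$ when $|S|=1$. Since $S$ only shrinks, $V$ never increases. Initially $\mu\le2$ and $v(x)\le2q$, so $\Phi\le2q^2$.

*One round.* Suppose that $|S|>1$. Choose $x$ attaining $V$, and write $v=v(x)$ and $b=|Hx|$.

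Every $H$-orbit of vectors splits into at most $b$ orbits of $H_x$, and $u_x$ is constant on each of them. So at most $\mu b$ orbits of $H_x$ meet $S$. One of the $v$ values of $u_x$ occurs on at most $\mu b/v$ of these orbits. Pin $u_x$ to that value, and replace $H$ by $H_x$.

The pin has weighted degree at most $V$. The change in $\Phi$ is at most $V\log(b/v)$. Their sum, the *amortized cost* of the round, is at most

$$
\lambda(x)\,v\log(2b/v).
$$

If $b=1$, this is at most $0$, because $v\ge2$. If $b\ge2$, then (2) and Lemma 4.2 bound it by

$$
1.08\,\lambda(x)\,b\le2.16\,q\Delta ,
$$

where $\Delta$ is the increase in the number of orbits on $[q]$.

*Total cost.* Each round removes a survivor, so the procedure ends with $|S|=1$. The increases $\Delta$ sum to less than $q$, and $\Phi$ is never negative. The total weighted degree is therefore at most $2q^2+2.16q^2\le5q^2$. ∎

## 5. The moment order

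### 5.1 Upper bound

**Theorem 5.1 (Identification).** *Let $\ell\ge4$ be even. Suppose that a graphon $U$ and a $q$-block model $(\pi,A)$ have equal densities on all threaded motifs with at most $22q^2$ threads. Then $U$ represents $(\pi,A)$. In particular, taking $\ell=4$,*

$$
m(q)\le88q^2 .
$$

*Proof.* By Lemma 3.2, $U$ represents a $q$-block model $(\pi',A')$. We show that it is a relabeling of $(\pi,A)$.

*Aligning the path kernels.* By Lemma 4.1, a polynomial $R$ of degree at most $16q^2$ isolates a matrix $B^*$ among the relabelings of $B$ and $B'$. Taking $P=R$ in (4) gives

$$
\#\{\sigma:B^\sigma=B^*\}=\#\{\sigma:B'^\sigma=B^*\}.
$$

At least one side is positive, so both are. Relabel the two models so that $B=B'=B^*$. This leaves the sums in (4) unchanged.

By (G), we now have $d=d'$ and $A^{(\ell-1)}=A'^{(\ell-1)}$. Again by (G), the group $G=\{\sigma:B^\sigma=B\}$ preserves both of these matrices.

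*Aligning the block sizes.* For each $x$, write the indicator of $x$ as

$$
\sum_J\alpha_{x,J}\prod_{i\in J}d(i,\cdot),\qquad |J|\le\lambda(x).
$$

The linear form $u_x=\sum_J\alpha_{x,J}s_J$ has weighted degree at most $\lambda(x)$. For $\sigma\in G$, replacing $c$ by $\sigma(c)$ in the definition of $s_J$ gives

$$
u_x(\sigma)=\sum_c\pi_{\sigma(c)}\sum_J\alpha_{x,J}\prod_{i\in J}d(i,c)=\pi_{\sigma(x)} .
$$

Since $d=d'$, the same linear form evaluates to $\pi'_{\sigma(x)}$ in the second model.

Let $Q$ be the polynomial from Lemma 4.3, and let $u^*$ be the vector it isolates. The product $P=R\cdot Q(u_1,\dots,u_q)$ has weighted degree at most $21q^2$. The factor $R(B^\sigma)$ vanishes for $\sigma\notin G$ and is a nonzero constant on $G$. So (4) gives

$$
\#\{\sigma\in G:\pi\circ\sigma=u^*\}=\#\{\sigma\in G:\pi'\circ\sigma=u^*\}.
$$

As before, both sides are positive. After relabeling the second model by an element of $G$, we have $\pi=\pi'$, and still $A^{(\ell-1)}=A'^{(\ell-1)}$.

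*Recovering the connectivity.* It follows that

$$
\big(\Pi^{1/2}A\,\Pi^{1/2}\big)^{\ell-1}=\Pi^{1/2}A^{(\ell-1)}\Pi^{1/2}=\big(\Pi^{1/2}A'\,\Pi^{1/2}\big)^{\ell-1}.
$$

The exponent $\ell-1$ is odd, and an odd power is injective on real symmetric matrices. Hence $A=A'$. ∎

### 5.2 Lower bound

For the lower bound we hide a Fourier phase in the connectivity matrix. Hidden phases are a known source of hard instances in multi-reference alignment (Bandeira et al., 2020). Here the relevant cyclic group has order about $q^2/4$, although it acts on only $q$ blocks.

**Theorem 5.2 (Non-identification).** *For every $q\ge7$, there are two $q$-block models with equal block sizes that are not relabelings of each other, but have equal densities on all motifs with fewer than $q^2/4-4$ edges. Hence*

$$
m(q)\ge q^2/4-4 .
$$

*Proof.* Write $q=p+p'$, where

- $p,p'=(q\pm1)/2$ if $q$ is odd;
- $p,p'=q/2\pm1$ if $q\equiv0\pmod4$;
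- $p,p'=q/2\pm2$ if $q\equiv2\pmod4$.

In each case $p$ and $p'$ are coprime, and $pp'\ge q^2/4-4$.

Index the blocks by the disjoint union of $\mathbb Z_p$ and $\mathbb Z_{p'}$, and give each block size $1/q$. Let $\gamma$ be the cosine function rescaled to have period $1$. For $\theta\in\mathbb R$, define a symmetric matrix $A_\theta$ by

$$
A_\theta(a,b)=\frac12+\frac14\,\gamma\Big(\frac ap+\frac b{p'}+\theta\Big)\qquad(a\in\mathbb Z_p,\ b\in\mathbb Z_{p'}).
$$

Set the diagonal entries to $1$ and all remaining entries to $0$. The value $1$ occurs only on the diagonal, so the rows are distinct.

Let $F$ be a motif with $k$ edges. As a function of $\theta$, its density is a trigonometric polynomial of period $1$ and degree at most $k$. Shifting the labels by $a_0\in\mathbb Z_p$ and $b_0\in\mathbb Z_{p'}$ leaves the density unchanged, and replaces $\theta$ by

$$
\theta+\frac{a_0p'+b_0p}{pp'}.
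$$

By coprimality, the density has period $1/(pp')$. All its frequencies are therefore multiples of $pp'$, so it is constant when $k<pp'$.

The entry $3/4$ occurs in $A_0$. It does not occur for $\theta=1/(2pp')$, because the argument of $\gamma$ is then never an integer. These two models are not relabelings of each other. ∎

Together, the two theorems give $m(q)=\Theta(q^2)$.

## 6. Relationship to sample complexity and sparse graphs

We give two statistical consequences. Both follow from our theorems by standard calculations, which are in Appendix B.

**Many subsampled graphs.** Suppose that each edge of a graph from $\mathbb G(n,U)$ is observed independently with probability $\varepsilon$. The observed graph has law $\mathbb G(n,\varepsilon U)$. Let $N_\varepsilon(W,U)$ be the number of independent observed graphs needed to test $W$ against $U$, with both error probabilities at most $1/3$.

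**Corollary 6.1 (Sample complexity).** *Fix $q\ge7$ and $n\ge176q^2$. Let $W$ represent a $q$-block model, and let $U$ be a graphon that does not represent it. As $\varepsilon\to0$,*

$$
N_\varepsilon(W,U)=\Theta(\varepsilon^{-k})
$$

*for an integer $k\le88q^2$. For some pairs of $q$-block models, $k\ge q^2/4-4$. The implied constants depend on $W$, $U$ and $n$.*

The lower bound holds for all tests, including those that do not count motifs.

**One sparse graph.** A dense motif does not appear in a sufficiently sparse graph, so its density cannot be estimated by counting. Longer threads avoid this problem.

**Corollary 6.2 (Sparse identification).** *Fix $0<\eta\le1$. There is a finite family $\mathcal F$ of motifs, depending only on $q$ and $\eta$, with the following properties.*

1. *Every motif in $\mathcal F$ has $O(q^2/\eta)$ edges.*
2. *The densities of $\mathcal F$ identify every $q$-block model among all graphons.*
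3. *If $\rho_n\in[n^{\eta-1},1]$ is known, then for every graphon $U$, the normalized counts of $\mathcal F$ in a single graph from $\mathbb G(n,\rho_nU)$ converge in probability to their densities in $U$.*

## 7. Conclusion

The worst-case moment order of stochastic block models is quadratic in the number of blocks. Low rank can make block sizes expensive to read, and symmetry can make them expensive to align, but these costs do not multiply. A hidden Fourier phase shows that the quadratic order is necessary even when all blocks have the same size.

**Future directions.** On the *theoretical side*, (1) the leading constant remains undetermined between $1/4$ and $88$. (2) It would be useful to know the moment order of mixed-membership and hypergraph models.

On the *practical side*, (1) our isolating polynomials are built by examining all relabelings, so they do not give an efficient estimator. (2) A quantitative version of Theorem 5.1 would convert errors in the motif counts into errors in the parameters.

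## Impact Statement

This work is theoretical. It describes what motif statistics can reveal about a network model, and we foresee no specific societal risk from it.

## Appendix A. Isolating a matrix

This appendix proves Lemma 4.1. The procedure refines a partition of $[q]$ according to the values in selected rows, as in individualization and refinement for graph isomorphism. We first describe the state, then one round, and finally the total degree.

### A.1 The state

We maintain a nonempty set $S\subseteq Z$ of survivors and a partition of $[q]$ into *cells*. Initially $S=Z$ and there is one cell. Let $Y$ be the group of all permutations that map each cell to itself. Define:

- $\mu$, the number of $Y$-orbits of matrices that meet $S$;
- $V$, the largest number of values that a single entry takes on $S$;
- $\Phi=V\log\mu$.

Since $S$ only shrinks, $V$ never increases. Initially $\mu\le2$ and $V\le2q^2$, so $\Phi\le2q^2$. We stop when $V=1$, that is, when one survivor remains.

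The *amortized cost* of a round is the degree it adds plus the change in $\Phi$. If a round changes $\mu$ to $\mu'$, the change in $\Phi$ is at most $V\log(\mu'/\mu)$. Here and below, $V$ and $\mu$ denote the values at the start of the round.

### A.2 One round

Choose an entry $(x,y)$ that takes $V\ge2$ values on $S$. Let $X$ and $C$ be the cells containing $x$ and $y$. They may coincide.

For $z\in S$, define

$$
r(z)=\{z_{xc}:c\in C\},\qquad r'(z)=\{z_{ay}:a\in X\},\qquad k(z)=\max\{|r(z)|,|r'(z)|\}.
$$

For each value $w$ of the entry $(x,y)$, let

$$
k_w=\max\{k(z):z\in S,\ z_{xy}=w\}.
$$

**Case 1: two distinct values $w,w'$ have $k_w=k_{w'}=1$.**

No $Y$-orbit contains survivors $z,z'$ with $z_{xy}=w$ and $z'_{xy}=w'$. To see this, suppose that $z'=z^h$ with $h\in Y$. Since $r(z)=\{w\}$ and $r'(z')=\{w'\}$, we would have

$$
w=z_{x,h(y)}=z'_{h^{-1}(x),y}=w' .
$$

So the survivors with one of these two values meet at most $\mu/2$ orbits. Pin $z_{xy}$ to that value. The degree added is less than $V$, and $\Phi$ decreases by at least $V$. The amortized cost is at most $0$.

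**Case 2: at least $V-1\ge V/2$ values $w$ have $k_w\ge2$.**

Fix a representative matrix for each of the $\mu$ orbits. A *line* is a row or a column of the $X\times C$ submatrix of a representative. Lines are distinguished by their representative and their position, even if their entries agree. There are at most $2q\mu$ lines.

Write each survivor as $z=M^h$, where $M$ is its representative and $h\in Y$. Keep this choice fixed for the round. We call row $h(x)$ of the submatrix of $M$ the *line of $z$*. Its set of values is $r(z)$.

*Step 1: choose a value.* Let $n_w$ count the lines that contain $w$ and have exactly $k_w$ distinct values. A line with $j$ distinct values is counted for at most $j$ values $w$, and each of them has $k_w=j$. Hence

$$
\sum_w \frac{n_w}{k_w}\le2q\mu .
$$

So some $w$ with $k:=k_w\ge2$ satisfies

$$
n_w\le \frac{4q\mu k}{V}. \tag{6}
$$

Choose a survivor $z^*$ with $z^*_{xy}=w$ and $k(z^*)=k$. All matrices are symmetric, so exchanging $x$ and $y$ only transposes the submatrices. We may therefore assume that $|r(z^*)|=k$.

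*Step 2: force $k$ distinct values.* Choose $c_1,\dots,c_k\in C$ at which row $x$ of $z^*$ takes distinct values. Pin $z_{xy}$ to $w$, and multiply by

$$
\prod_{i<j}(z_{xc_i}-z_{xc_j}).
$$

This adds at most $V+kq/2$ to the degree, and $z^*$ survives.

Every remaining survivor has $w\in r(z)$ and $|r(z)|\ge k$. By the definition of $k_w$, it has $|r(z)|=k$. Its line is therefore one of the $n_w$ lines counted in (6).

*Step 3: reduce the set of possible values.* Repeat the following while the union of the sets $r(z)$, over the current survivors, has at least $2k$ elements.

Each line of a survivor has $k$ values. So some value in the union occurs in at most half of these lines. Some survivor takes that value at an entry $(x,c)$ with $c\in C$. Pin that entry to that value.

Each repetition adds at most $V$ to the degree and at least halves the number of lines of survivors. Let $j$ be the number of repetitions. At most $2^{-j}n_w$ lines remain.

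*Step 4: split the cell.* Each entry $(x,c)$ with $c\in C$ now takes fewer than $2k$ values. Pin all these entries to their values in one survivor. This adds at most $2kq$ to the degree.

The survivors now have a common row $x$ on $C$. Split $C$ into $k$ cells according to the values in this row. Let $Y'$ be the group of the new partition.

*Counting the new orbits.* Suppose that two survivors $z=M^h$ and $z'=M^{h'}$ have the same line, so that $h(x)=h'(x)$. Then $z'=z^g$, where $g=h^{-1}h'\in Y$ fixes $x$. For every $c\in C$,

$$
z_{xc}=z'_{xc}=z_{x,g(c)} .
$$

Thus $g$ preserves the new cells, and $z,z'$ lie in the same $Y'$-orbit. By (6), the number of $Y'$-orbits that meet the survivors satisfies

$$
\mu'\le2^{-j}\,\frac{4q\mu k}{V}.
$$

*Amortized cost.* The round adds at most $(1+j)V+\tfrac52kq$ to the degree. It changes $\Phi$ by at most $V\big(\log(4qk/V)-j\big)$. By (2), the sum is at most

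$$
V\log\frac{8qk}{V}+\frac52\,kq\le(4.32+2.5)\,kq\le7kq .
$$

### A.3 Total degree

Every round removes at least one survivor and keeps at least one. So the procedure ends with an isolating polynomial.

A round of Case 2 increases the number of cells by $k-1\ge k/2$. The values of $k$ over all such rounds therefore sum to at most $2(q-1)$. Since $\Phi$ starts at no more than $2q^2$ and is never negative, the total degree is at most

$$
2q^2+7q\cdot2(q-1)\le16q^2 .\qquad∎
$$

## Appendix B. Proofs of the statistical consequences

### B.1 Subsampled graphs

*Proof of Corollary 6.1.* Let $k$ be the least number of edges in a motif whose densities in $W$ and $U$ differ. Theorem 5.1 gives $k\le88q^2$, and the pair in Theorem 5.2 has $k\ge q^2/4-4$. After removing isolated vertices, such a motif has at most $2k\le n$ vertices.

Let $\mathsf P$ and $\mathsf P'$ be the laws of $\mathbb G(n,\varepsilon W)$ and $\mathbb G(n,\varepsilon U)$. Their squared Hellinger distance is

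$$
H^2=\sum_F\Big(\sqrt{\mathsf P(F)}-\sqrt{\mathsf P'(F)}\Big)^2,
$$

where $F$ runs over the edge sets on $[n]$. Testing between two given distributions, with both errors at most $1/3$, takes $\Theta(1/H^2)$ independent samples (Le Cam, 1986). It remains to show that $H^2=\Theta(\varepsilon^k)$.

By inclusion–exclusion,

$$
\mathsf P(F)=\sum_{F'\supseteq F}(-1)^{|F'\setminus F|}\,\varepsilon^{|F'|}\,t(F',W),
$$

and likewise for $\mathsf P'$. In particular, $\mathsf P(F)-\mathsf P'(F)=O(\varepsilon^k)$ for every $F$. We consider three cases.

- If $|F|<k$, the two densities of $F$ agree. If they are zero, both probabilities vanish. Otherwise both probabilities have order $\varepsilon^{|F|}$, and $F$ contributes $O(\varepsilon^{2k-|F|})=O(\varepsilon^{k+1})$ to $H^2$.
- If $|F|>k$, the contribution is at most $\mathsf P(F)+\mathsf P'(F)=O(\varepsilon^{k+1})$.
- If $|F|=k$, the contribution is $\varepsilon^k\big(\sqrt{t(F,W)}-\sqrt{t(F,U)}\big)^2+o(\varepsilon^k)$.

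At least one leading coefficient in the last case is positive. ∎

### B.2 A single sparse graph

*Proof of Corollary 6.2.* Let $\ell\ge4$ be the least even integer with $\ell-1>1/\eta$. Let $\mathcal F$ consist of the threaded motifs that have no isolated vertices and at most $22q^2$ threads. Property 1 is immediate, and property 2 is Theorem 5.1.

For property 3, fix $F\in\mathcal F$ with $v$ vertices and $e$ edges. Every subgraph of $F$ with $v'$ vertices and $e'$ edges satisfies

$$
v'\ge\Big(1-\frac1{\ell-1}\Big)e' . \tag{7}
$$

Indeed, a complete thread of length $r\ge\ell-1$ supplies $r-1$ interior vertices. A proper subset of the edges of a thread touches at least as many interior vertices as it has edges. Different threads have disjoint interiors.

Let $\hat t$ be the number of injective homomorphisms from $F$ to the observed graph, divided by $n(n-1)\cdots(n-v+1)\,\rho_n^e$. Then $\mathbb E\,\hat t=t(F,U)$.

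Copies of $F$ on disjoint vertex sets are independent. There are $O(n^{2v-v'})$ pairs of copies that share $v'\ge1$ vertices and $e'$ edges. Each such pair is present with probability at most $\rho_n^{2e-e'}$. These pairs contribute $O(n^{-v'}\rho_n^{-e'})$ to the variance of $\hat t$.

If $e'=0$, this contribution is $O(1/n)$. If $e'\ge1$, then (7) and $\rho_n\ge n^{\eta-1}$ bound it by

$$
O\big(n^{-e'(\eta-1/(\ell-1))}\big)=o(1).
$$

The variance tends to zero, so $\hat t\to t(F,U)$ in probability. ∎
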